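# One Edge Rewire Controls Many: Stability of Low Pass Graph Filters under Reversible Rewiring

Claude

*Autonomous unpublished manuscript*

## Abstract

When does a graph filter survive the rewiring of a constant fraction of the edges? We study smooth low pass filters of the unnormalized Laplacian under any reversible random rewiring process started in equilibrium. Suppose that every individual step has sensitivity at most $s$, that the rewiring ratio is $\rho$, and that the Laplacian resolvent has at most $k$ eigenvalues above $\eta$. We prove that, at any fixed confidence level, the graph filter distance is $O(\eta+\sqrt{\rho s\log 2k}+s\log 2k)$. The bound needs no independence between edges, no growth of the degrees and no eigengap.

For independent edges we obtain a necessary and sufficient condition. Assume that the random edges have probabilities at most $1/2$ and bounded detours, and that the number of passband frequencies is bounded. Then a strictly monotone low pass filter is stable under redrawing a constant fraction of the random edges if and only if it is stable under deleting any one of them. We also bound $s$ through the community structure, which gives stability for several families of constant degree graphs. The square root term of the bound is sharp.

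## 1. Introduction

A graph convolutional network (GCN) is often trained on one graph and used on another. Its layers are built from graph filters, so the change in its output is controlled by the operator norm distance between the two filters. The standard estimates [2–4] bound this distance by a multiple of the absolute or relative change in the graph shift operator. They say little once a constant fraction of the edges of a sparse graph has moved.

Nguyen, He and Wai [1] asked which conditions make a filter stable under a perturbation of that size. They proposed that low pass filtering and an intact community structure should suffice. Their bound needs an eigengap at the cutoff. It also involves the displacement of the bottom eigenpairs, which they control for planted partition models with logarithmic degrees. General graphs, dependent edges and necessary conditions were left open. Comparing both graphs with a population graph cannot settle these cases, because a stable filter can stay at constant distance from the filter of the expected Laplacian (Example 1).

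We show that the question is decided by the effect of a *single* rewire, for two reasons. First, the effects of deleting individual edges share a budget that does not grow with the number of edges. Second, in a reversible process an insertion is a deletion in reversed time, so the mean effects of the two cancel. Our contributions are as follows.

- For any reversible rewiring process in equilibrium, we bound the graph filter distance by the sensitivity of the individual steps (Theorem 1). This covers independent resampling and degree-preserving swaps, with or without constraints.
- For independent edges, we prove that stability under extensive rewiring is *equivalent* to stability under one deletion (Theorem 2). This assumes a strictly monotone filter, random edges of probability at most $1/2$, bounded detours and boundedly many passband frequencies.
- We show that an edge with a short detour can be sensitive only if it joins two weakly connected low frequency communities (Theorem 3). This gives a version of the proposal of [1] that needs no block model and applies at constant degree (Corollary 1).

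**Related Works.** Random edge loss is treated in [5], averages over input signals in [6], and spectral sparsification in [7]. These bounds involve the loss probability or the size of the operator perturbation. Random graph approaches [8–10] compare with a population operator, and their error vanishes only as the degrees grow.

Self-averaging at constant degree is familiar from homogenization on lattices [11]. The works closest to ours in spirit concern scalar quantities with independent edge variables. Rossignol [12] proved noise stability of effective resistances when the edge resistances are bounded above and below. We adapt his argument for the converse in Theorem 2. Aldous [13] proved that a first passage time with exponential edge times concentrates exactly when no single edge contributes much to it.

Theorem 1 uses the forward-backward martingale method of Lyons and Zheng [14] and of Naor, Peres, Schramm and Sheffield [15], applied here to deletions only. Its last step follows the matrix Bernstein arguments of [16, 17].

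**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbf 1_u$ for the indicator of node $u$. The letters $C,c$ denote positive absolute constants that may change between occurrences. "With high probability" means with probability tending to one.

## 2. Preliminaries

**Graphs and Laplacians.** Fix $n\ge2$ nodes and a finite set of potential edges. An edge $e$ has ends $u,v$ and a weight $w_e>0$. Parallel edges and loops are allowed. A graph $\mathcal G$ is any set of potential edges. Its Laplacian and energy are
$$\mathbf L=\sum_{e\in\mathcal G}w_e(\mathbf 1_u-\mathbf 1_v)(\mathbf 1_u-\mathbf 1_v)^\top,\qquad \mathcal E(\mathbf x)=\mathbf x^\top\mathbf L\mathbf x .$$
The effective conductance between disjoint node sets is $\mathcal C(S,T)=\min\{\mathcal E(\mathbf x):\mathbf x|_S=1,\ \mathbf x|_T=0\}$. The effective resistance between two nodes is the reciprocal of their effective conductance.

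**Low Pass Graph Filters.** Fix a cutoff frequency $1/t$, which may depend on $n$. Put $\mathbf b_e=\sqrt{tw_e}\,(\mathbf 1_u-\mathbf 1_v)$ and
$$\mathbf R(\mathcal G)=(\mathbf I+t\mathbf L)^{-1}=\Big(\mathbf I+\sum_{e\in\mathcal G}\mathbf b_e\mathbf b_e^\top\Big)^{-1}.$$

**Definition 1.** A *smooth low pass filter* is $\mathcal H(\mathbf L)=\phi(\mathbf R)$ with $\phi\in C^2[0,1]$. We set $L_{\mathbb H}=\|\phi'\|_\infty+\|\phi''\|_\infty$.

Examples are $(\mathbf I+t\mathbf L)^{-1}$ and $e^{-t\mathbf L}$. Suppose that a $C^2$ frequency response is at most $\eta_0$ in modulus above the cutoff, as in [1]. Multiplying it by a smooth cutoff function changes it by at most $\eta_0$ and produces a filter as in Definition 1. Our upper bounds therefore extend to it with an additional term $2\eta_0$.

**Stability of Graph Filters.** The graph filter distance is $\mathbb D_{\mathcal H}(\mathcal G,\hat{\mathcal G})=\|\mathcal H(\mathbf L)-\mathcal H(\hat{\mathbf L})\|$. We write $\mathbb D$ when $\phi(x)=x$. Recall Duhamel's formula
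$$e^{\mathrm i\xi\mathbf R'}-e^{\mathrm i\xi\mathbf R}=\mathrm i\xi\int_0^1e^{\mathrm i\xi(1-y)\mathbf R'}(\mathbf R'-\mathbf R)\,e^{\mathrm i\xi y\mathbf R}\,dy. \tag{1}$$
Extend $\phi$ to a 2-periodic $C^2$ function with second derivative bounded by $CL_{\mathbb H}$. By Cauchy–Schwarz and Parseval, its Fourier coefficients satisfy $\sum_j|j\hat\phi_j|\le CL_{\mathbb H}$. Hence (1) gives
$$\mathbb D_{\mathcal H}\le CL_{\mathbb H}\,\mathbb D. \tag{2}$$

**Sensitivity of a Rewire.** For $F\subseteq\mathcal G$, let $\mathbf B$ have columns $\mathbf b_e$, $e\in F$. Put $\mathbf R=\mathbf R(\mathcal G)$, $\mathbf R_-=\mathbf R(\mathcal G\setminus F)$ and
$$\boldsymbol\Delta=\mathbf R_--\mathbf R,\qquad\boldsymbol\Gamma=\mathbf I+\mathbf B^\top\mathbf R_-\mathbf B,\qquad \mathbf a_e=\mathbf R\mathbf b_e .$$
The *sensitivity* and the *detour factor* of $F$ are
$$\sigma(\mathcal G,F)=\|\mathbf R_-\mathbf B\|^2,\qquad\kappa(\mathcal G,F)=\|\boldsymbol\Gamma\|,$$
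with $\sigma=0$ and $\kappa=1$ if $F$ is empty. Let $\mathcal R_e$ be the effective resistance between the ends of $e$ in $\mathcal G\setminus F$. Then $\kappa\le1+\sum_{e\in F}w_e\min\{2t,\mathcal R_e\}$. So for a bounded number of unweighted edges, $\kappa$ is bounded if $t$ is bounded or if each edge has a short detour.

**Lemma 1.** *We have*
$$\boldsymbol\Delta=\mathbf R\mathbf B\boldsymbol\Gamma\mathbf B^\top\mathbf R,\qquad\boldsymbol\Gamma^{-1}=\mathbf I-\mathbf B^\top\mathbf R\mathbf B,\qquad\|\boldsymbol\Delta\|\le\sigma\le\kappa\|\boldsymbol\Delta\|, \tag{3}$$
$$\boldsymbol\Delta^2\preceq\sigma\sum_{e\in F}\mathbf a_e\mathbf a_e^\top,\qquad\sum_{e\in\mathcal G}\mathbf a_e\mathbf a_e^\top=\mathbf R-\mathbf R^2\preceq\tfrac14\mathbf I. \tag{4}$$

*Proof.* The resolvent identity gives $\boldsymbol\Delta=\mathbf R\mathbf B\mathbf B^\top\mathbf R_-$. Multiplying on the right by $\mathbf B$ gives $\mathbf R_-\mathbf B=\mathbf R\mathbf B\boldsymbol\Gamma$. This yields the two identities in (3), and also $\boldsymbol\Delta=\mathbf R_-\mathbf B\boldsymbol\Gamma^{-1}\mathbf B^\top\mathbf R_-$. The inequalities in (3) follow from $\mathbf I\preceq\boldsymbol\Gamma\preceq\kappa\mathbf I$. For (4), use $\boldsymbol\Delta^2=\mathbf R\mathbf B(\mathbf B^\top\mathbf R_-^2\mathbf B)\mathbf B^\top\mathbf R$ and $\sum_{e\in\mathcal G}\mathbf b_e\mathbf b_e^\top=\mathbf R^{-1}-\mathbf I$. ∎

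Thus, up to the detour factor, $\sigma$ is the distance caused by deleting $F$. The second part of (4) is the budget mentioned in the introduction.

## 3. Main Results

Our first bound makes one assumption on the rewiring.

**H1.** *The graphs $\mathcal G_0,\dots,\mathcal G_N$ form a Markov chain, started from a law with respect to which it is reversible. From any state, each present edge is removed in the next step with probability at most $q$.*

A state means a graph of positive probability. We call $\rho=Nq$ the *rewiring ratio*. Rewiring a constant fraction of the edges, chosen evenly, corresponds to constant $\rho$. The length $N$ may be random and independent of the chain, in which case we condition on it. The *sensitivity of step $i$* is the larger of $\sigma(\mathcal G_{i-1},\mathcal G_{i-1}\setminus\mathcal G_i)$ and $\sigma(\mathcal G_i,\mathcal G_i\setminus\mathcal G_{i-1})$.

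**Theorem 1.** *Assume H1 and let $\mathcal H$ be a smooth low pass filter. Fix $s>0$, $\eta\ge0$, $k\ge1$ and $\epsilon\in(0,1)$, and put $\ell=\log(8k/\epsilon)$. Let $\mathcal A$ be the event that every step has sensitivity at most $s$ and every $\mathbf R(\mathcal G_i)$ has at most $k$ eigenvalues above $\eta$. Outside an event of probability at most $\epsilon$, the event $\mathcal A$ implies*
$$\max_{i\le N}\mathbb D_{\mathcal H}(\mathcal G_0,\mathcal G_i)\le CL_{\mathbb H}\big(\eta+\sqrt{\rho s\ell}+s\ell\big). \tag{5}$$

*Proof.* By (2) it suffices to bound $\mathbb D$. We may assume $\rho>0$. Replacing $\eta$ by $\eta+2s$, we may also assume $\eta\ge2s$.

*Step 1: removing the stopband.* Fix a smooth compactly supported function $\chi$ with $\chi(x)=x$ on $[0,2]$, and let $\psi(x)=x-\eta\chi(x/\eta)$. Then $\psi$ vanishes on $[0,2\eta]$, is $C$-Lipschitz, and satisfies $|\psi(x)-x|\le C\eta$.

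Consider a deletion with $\sigma(\mathcal G,F)\le s$, and let $\mathbf X=\psi(\mathbf R_-)-\psi(\mathbf R)$. Write $\chi$ as a Fourier integral and apply (1). This gives
$$\|\mathbf X\mathbf x\|\le\int\|\boldsymbol\Delta e^{\mathrm i\tau\mathbf R}\mathbf x\|\,\nu(d\tau)\quad\text{for all }\mathbf x, \tag{6}$$
where the measure $\nu$ does not depend on $\mathcal G$ or $F$ and has mass $1+\int|\xi\hat\chi(\xi)|\,d\xi\le C$. In particular $\|\mathbf X\|\le Cs$.

Let $\mathbf P$ project onto the eigenvectors of $\mathbf R$ with eigenvalue above $\eta$, and let $\mathbf Q=\mathbf I-\mathbf P$. Let $\mathbf P'$ project onto the eigenvectors of $\mathbf R_-$ with eigenvalue above $2\eta$. For eigenpairs $(\mu,\mathbf v)$ of $\mathbf R$ and $(\mu',\mathbf v')$ of $\mathbf R_-$,
$$\mathbf v'^\top\mathbf X\mathbf v=(\psi(\mu')-\psi(\mu))\,\mathbf v'^\top\mathbf v,\qquad\mathbf v'^\top\boldsymbol\Delta\mathbf v=(\mu'-\mu)\,\mathbf v'^\top\mathbf v .$$
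It follows that
$$\|\mathbf X\|_F^2\le C\big(\|\boldsymbol\Delta\mathbf P\|_F^2+\|\mathbf P'\boldsymbol\Delta\mathbf Q\|_F^2\big),\qquad\eta\|\mathbf P'\mathbf Q\|_F\le\|\mathbf P'\boldsymbol\Delta\mathbf Q\|_F .$$
Inserting $\mathbf P+\mathbf Q$ to the left of $\boldsymbol\Delta$ and using $\|\boldsymbol\Delta\|\le s\le\eta/2$, we get
$$\|\mathbf P'\boldsymbol\Delta\mathbf Q\|_F\le\|\mathbf P\boldsymbol\Delta\|_F+s\|\mathbf P'\mathbf Q\|_F\le\|\mathbf P\boldsymbol\Delta\|_F+\tfrac12\|\mathbf P'\boldsymbol\Delta\mathbf Q\|_F .$$
Therefore
$$\operatorname{tr}\mathbf X^2\le C\operatorname{tr}(\mathbf P\boldsymbol\Delta^2\mathbf P). \tag{7}$$

*Step 2: the variance of one deletion.* Call $(\mathcal G,\mathcal G')$ *good* if $\sigma(\mathcal G,\mathcal G\setminus\mathcal G')\le s$ and $\mathbf R(\mathcal G)$ has at most $k$ eigenvalues above $\eta$. Define
$$\mathbf X(\mathcal G,\mathcal G')=\psi(\mathbf R(\mathcal G\cap\mathcal G'))-\psi(\mathbf R(\mathcal G))$$
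for good pairs, and $\mathbf X(\mathcal G,\mathcal G')=\mathbf 0$ otherwise. Fix a state $\mathcal G$ and let $\mathcal G'$ be its random successor. By H1 and (4),
$$\mathbb E\big[\boldsymbol\Delta^2\,1_{\rm good}\big]\preceq sq\sum_{e\in\mathcal G}\mathbf a_e\mathbf a_e^\top\preceq\tfrac14sq\,\mathbf I .$$
The matrices $\mathbf R$ and $\mathbf P$ depend only on $\mathcal G$. Hence (6) with Cauchy–Schwarz, and (7), give
$$\|\mathbb E\mathbf X^2\|\le Csq,\qquad\operatorname{tr}\mathbb E\mathbf X^2\le Cksq. \tag{8}$$
Write $\mathbf A(\mathcal G)=\mathbb E\,\mathbf X(\mathcal G,\mathcal G')$, so that $\|\mathbf A(\mathcal G)\|\le Cs$.

*Step 3: cancelling the means.* Let $\mathbf R_i=\mathbf R(\mathcal G_i)$ and
$$\mathbf Y_i=\mathbf X(\mathcal G_{i-1},\mathcal G_i)-\mathbf A(\mathcal G_{i-1}),\qquad\mathbf Z_i=\mathbf X(\mathcal G_i,\mathcal G_{i-1})-\mathbf A(\mathcal G_i).$$
On $\mathcal A$ we have $\psi(\mathbf R_i)-\psi(\mathbf R_{i-1})=\mathbf X(\mathcal G_{i-1},\mathcal G_i)-\mathbf X(\mathcal G_i,\mathcal G_{i-1})$. Summing gives
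$$\psi(\mathbf R_j)-\psi(\mathbf R_0)=\sum_{i\le j}\mathbf Y_i-\sum_{i\le j}\mathbf Z_i+\mathbf A(\mathcal G_0)-\mathbf A(\mathcal G_j). \tag{9}$$
The $\mathbf Y_i$ are martingale differences. By reversibility, $(\mathbf Z_N,\dots,\mathbf Z_1)$ has the same law as $(\mathbf Y_1,\dots,\mathbf Y_N)$.

*Step 4: concentration.* Let $\mathbf M_j=\sum_{i\le j}\mathbf Y_i$, and let $\mathbf W_i$ be the conditional mean of $\mathbf Y_i^2$ given the past. With $b=Cs$ and $V=C\rho s$, Steps 1 and 2 give
$$\|\mathbf Y_i\|\le b,\qquad\|\mathbf W_i\|\le V/N,\qquad\operatorname{tr}\mathbf W_i\le kV/N.$$
For $0<\theta\le1/b$, put $\Psi_j=k+\operatorname{tr}(e^{\theta\mathbf M_j}-\mathbf I-\theta\mathbf M_j)$. By convexity this is a submartingale. The Golden–Thompson inequality, together with $e^x\le1+x+x^2$ on $[-1,1]$, gives
$$\mathbb E[\Psi_i\mid\text{past}]\le\Psi_{i-1}+\theta^2\operatorname{tr}(e^{\theta\mathbf M_{i-1}}\mathbf W_i)\le(1+2\theta^2V/N)\,\Psi_{i-1}.$$
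The last step uses $e^x\le2(e^x-1-x)+2$. The same inequality shows that $\Psi_j\ge e^{\theta\lambda_{\max}(\mathbf M_j)}/2$. By Doob's inequality,
$$\mathbb P\Big(\max_j\lambda_{\max}(\mathbf M_j)\ge\ell/\theta+2\theta V\Big)\le2ke^{-\ell}=\epsilon/4 .$$
For $\theta=\min\{1/b,\sqrt{\ell/V}\}$, the threshold is at most $b\ell+3\sqrt{V\ell}$. Apply this bound with both signs and in both time directions. Each $\sum_{i\le j}\mathbf Z_i$ is a difference of two partial sums of the reversed sequence. Hence (9) and $|\psi(x)-x|\le C\eta$ give (5). ∎

The choice $(k,\eta)=(n,0)$ is always allowed, so the spectral condition is optional. When a bounded $k$ is available, $n$ disappears from the bound. The triangle inequality alone would give $Ns$, with $N$ of the order of the number of edges. Only the steps actually taken need to have small sensitivity.

**Remark 1.** The proof uses nothing about the fixed vectors $\mathbf b_e$. Under degree-preserving rewiring it therefore covers the normalized Laplacian, with $\mathbf D^{-1/2}\mathbf b_e$ in place of $\mathbf b_e$, where $\mathbf D$ is the common degree matrix. It also covers GCNs with layers $\mathbf X\mapsto\mathrm{ReLU}(\mathcal H(\mathbf L)\mathbf X\boldsymbol\Theta)$, where $|\phi|\le1$ and $\|\boldsymbol\Theta\|\le1$. By the usual induction [2], the output at depth $J$ moves by at most $J\,\mathbb D_{\mathcal H}\|\mathbf X\|_F$ for every input $\mathbf X$.

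**Edge Rewiring Schemes.** Any chain with symmetric transition probabilities is reversible for the uniform law. This includes double edge swaps, also when moves that violate a constraint are rejected.

In *independent resampling*, each edge $e$ is present independently with probability $p_e$, and is then redrawn independently with probability $r_e<1$. To put this in the form of H1, let $\tau_e=-\log(1-r_e)$ and take $N$ to be Poisson with mean $\sum_e\tau_e$. At each step, redraw one edge chosen with probability proportional to $\tau_e$. Then $\mathbb E\rho\le\max_e\tau_e$. The block model scheme of [1], with its deletions made independently, is the case $r_e=p_{\sf re}/(1-p_e+p_ep_{\sf re})$.

### 3.1. Stability with Independent Edges

Consider a sequence of processes with $n\to\infty$. Call an edge *movable* if it belongs to some states but not to all. We use two further assumptions.

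**H2.** *There is a constant $K$ such that $\kappa(\mathcal G,F)\le K$ for every state $\mathcal G$ and every set $F\subseteq\mathcal G$ of at most two movable edges.*

**H3.** *For every $\eta>0$ there is a constant $k$ such that, with high probability, no $\mathbf R(\mathcal G_i)$ has more than $k$ eigenvalues above $\eta$.*

H3 says that boundedly many graph frequencies lie below any fixed multiple of the cutoff.

**Theorem 2.** *Assume H1–H3 and $\mathbb E\rho=O(1)$, and suppose that each step changes at most one edge. Let $\phi$ be fixed and strictly monotone. Consider the following limits in probability.*

- *(a) $\max_e\mathbb D_{\mathcal H}(\mathcal G_0,\mathcal G_0\setminus e)\to0$, where $e$ ranges over the movable edges of $\mathcal G_0$.*
- *(b) $\max_i\mathbb D_{\mathcal H}(\mathcal G_{i-1},\mathcal G_i)\to0$.*
- *(c) $\max_i\mathbb D_{\mathcal H}(\mathcal G_0,\mathcal G_i)\to0$.*
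- *(d) $\mathbb D_{\mathcal H}(\mathcal G_0,\mathcal G_N)\to0$.*

*Then (a) ⇒ (b) ⇔ (c) ⇒ (d). Suppose also that the process is independent resampling, and that every movable edge has $p_e\le1/2$ and $r_e\ge r$ for a constant $r>0$. Then all four statements are equivalent.*

*Proof.* Approximating $\phi$ and $\phi^{-1}$ uniformly by polynomials shows that $\mathbb D_{\mathcal H}\to0$ if and only if $\mathbb D\to0$, uniformly in $n$. So we work with $\mathbb D$. Clearly (c) implies (b) and (d).

*(b) ⇒ (c).* By (3) and H2, the sensitivity of a step is at most $K$ times its distance. Apply Theorem 1, choosing first $\eta$ and $\epsilon$ small, then $k$ from H3, and then $s$ small.

*(a) ⇒ (b).* Fix $\eta>0$ and take $k$ from H3. Let $\mathcal G$ be a state whose resolvent has at most $k$ eigenvalues above $\eta$, with $\mathbf P,\mathbf Q$ as before. By (3), a movable edge $e\in\mathcal G$ satisfies
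$$\mathbb D(\mathcal G,\mathcal G\setminus e)\le K\|\mathbf a_e\|^2=K\big(\|\mathbf P\mathbf a_e\|^2+\|\mathbf Q\mathbf a_e\|^2\big). \tag{10}$$
By (4), $\|\mathbf Q\mathbf a_e\|^2\le\eta$ and $\sum_e\|\mathbf P\mathbf a_e\|^2\le k$. So at most $k/\eta$ movable edges have $\mathbb D(\mathcal G,\mathcal G\setminus e)>2K\eta$. By stationarity, the expected number of steps that delete such an edge from such a state is at most
$$\mathbb E\rho\cdot\frac k\eta\cdot\mathbb P\big(\max_e\mathbb D(\mathcal G_0,\mathcal G_0\setminus e)>2K\eta\big)\to0 .$$
Reversibility gives the same bound for insertions. With H3, this proves (b).

*(d) ⇒ (a).* Let $\mathcal G,\mathcal G'$ be independent copies of $\mathcal G_0$, and let $\bar D^2=\mathbb E\,\mathbb D(\mathcal G,\mathcal G')^2$. We first show that $\bar D\to0$.

Give each movable edge an independent uniform label in $\mathbb R/\mathbb Z$. In round $j=1,\dots,\lceil1/r\rceil$, redraw $e$ if its label lies in $[(j-1)r_e,jr_e)$ modulo one. The graph before each round is independent of the labels, so each round has the law of $(\mathcal G_0,\mathcal G_N)$. Every movable edge is redrawn at least once. Since $\mathbb D\le1$, (d) gives
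$$\bar D\le\lceil1/r\rceil\big(\mathbb E\,\mathbb D(\mathcal G_0,\mathcal G_N)^2\big)^{1/2}\to0 .$$

Next, fix an orthogonal projection $\mathbf P$ of rank $k$ and let $f(\mathcal G)=\mathbf P\mathbf R(\mathcal G)\mathbf P$. Let $f=\sum_Uf_U$ be its orthogonal Walsh expansion in the indicators of the movable edges. Put
$$m_j=\sum_{U\ne\emptyset}|U|^j\,\mathbb E\|f_U\|_F^2,\qquad\partial_ef(\mathcal G)=f(\mathcal G\setminus e)-f(\mathcal G\cup e).$$
The function $\partial_ef$ does not depend on the indicator of $e$. Parseval's identity therefore gives
$$m_1=\mathbb E\sum_{e\in\mathcal G}(1-p_e)\|\partial_ef\|_F^2,\qquad m_2-m_1=\mathbb E\sum_{e\ne e'\in\mathcal G}(1-p_e)(1-p_{e'})\|\partial_e\partial_{e'}f\|_F^2 .$$
Here and below the sums run over movable edges, and pairs are ordered.

For $e,e'\in\mathcal G$, let $z_e=\|\mathbf P\mathbf a_e\|^2$ and $\Pi_{ee'}=\mathbf b_e^\top\mathbf R\mathbf b_{e'}$. Since $\mathbf 0\preceq\boldsymbol\Pi\preceq\mathbf I$, each row of $\boldsymbol\Pi$ has norm at most one. By (3), $\|\partial_ef\|_F\ge z_e$, and so $\mathbb E\sum_ez_e^2\le2m_1$.

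For $F=\{e,e'\}$, let $\boldsymbol\Pi_F$ be the corresponding $2\times2$ submatrix. Again by (3),
$$\partial_e\partial_{e'}f=\mathbf P\mathbf R\mathbf B\Big[(\mathbf I-\boldsymbol\Pi_F)^{-1}-(\mathbf I-\operatorname{diag}\boldsymbol\Pi_F)^{-1}\Big]\mathbf B^\top\mathbf R\mathbf P .$$
Both inverses have norm at most $K$ by H2, so the bracket has norm at most $K^2|\Pi_{ee'}|$. Hence $\|\partial_e\partial_{e'}f\|_F\le K^2|\Pi_{ee'}|(z_e+z_{e'})$, and
$$m_2\le m_1+4K^4\,\mathbb E\sum_ez_e^2\le9K^4m_1 .$$
Since $m_1^2\le m_0m_2$, we get $m_1\le9K^4m_0$. Also $m_0=\frac12\mathbb E\|f(\mathcal G)-f(\mathcal G')\|_F^2\le k\bar D^2/2$. Thus
$$\mathbb E\max_ez_e^2\le9K^4k\bar D^2. \tag{11}$$

Finally, fix $\eta>0$ and take $k$ from H3. Let $\mathbf P$ project onto the top $k$ eigenvectors of $\mathbf R(\mathcal G')$, and let $\mathbf Q=\mathbf I-\mathbf P$. These projections are independent of $\mathcal G$, so (11) still holds. By (4) and H3, with high probability every $e\in\mathcal G$ satisfies
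$$\|\mathbf Q\mathbf a_e\|^2\le\|\mathbf Q\mathbf R(\mathcal G)\mathbf Q\|\le\eta+\mathbb D(\mathcal G,\mathcal G').$$
Inequality (10) is valid for any orthogonal projection. It gives $\max_e\mathbb D(\mathcal G,\mathcal G\setminus e)\le K\eta+o(1)$ in probability. As $\eta$ is arbitrary, (a) follows. ∎

Condition (a) refers only to the original graph. Let $(\lambda_j,\mathbf v_j)$ be its Laplacian eigenpairs. By (3), $\mathbb D(\mathcal G_0,\mathcal G_0\setminus e)$ is within a factor $K$ of
$$\|\mathbf a_e\|^2=\sum_j\frac{tw_e\,([\mathbf v_j]_u-[\mathbf v_j]_v)^2}{(1+t\lambda_j)^2}.$$
So the obstruction to stability is a single movable edge that carries energy of order $1/t$ in the passband eigenvectors.

### 3.2. Stability with Community Structure

We now bound the sensitivity through the geometry of the graph. Define the *frequency* $\lambda(S)$ of a node set $S$ as the minimum of $\mathcal E(\mathbf x)/\|\mathbf x\|^2$ over nonzero $\mathbf x$ supported on $S$. It is at most the weight of the edges leaving $S$ divided by $|S|$. Sets of low frequency play the role of communities.

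**Theorem 3.** *Let $\mathcal G$ be unweighted, let $u,v$ be nodes, and let $K,M,\gamma>0$. Then $t\|\mathbf R(\mathcal G)(\mathbf 1_u-\mathbf 1_v)\|^2\le s_0$ in each of the following cases.*

*(i) The effective resistance between $u$ and $v$ is at most $K$, and any disjoint sets $S\ni u$, $T\ni v$ of frequency at most $KM/t$ satisfy $\mathcal C(S,T)\ge M$. Here $s_0=9/M$.*

*(ii) All degrees are at most $d$, and the nodes are partitioned into blocks of size at least two. Each block induces a subgraph whose second Laplacian eigenvalue is at least $\gamma$. Any two adjacent blocks are joined by at least $M$ edges, and $u,v$ lie in equal or adjacent blocks. Here*
$$s_0=C\Big(\frac1{\gamma^2t}+\frac{d^3\log^2n}{\gamma^3M}\Big).$$

*Proof.* Let $\varsigma$ denote the quantity to be bounded. Choose a unit vector $\mathbf x$ such that $\mathbf g=\sqrt t\,\mathbf R\mathbf x$ has $g_u-g_v=\sqrt\varsigma$. Since $t\mathbf L\mathbf R=\mathbf I-\mathbf R$,
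$$\mathcal E(\mathbf g)\le1/4,\qquad\|\mathbf L\mathbf g\|\le t^{-1/2}. \tag{12}$$
We also use the inequality $\mathcal E(\mathbf y)\le\mathbf y^\top\mathbf L\mathbf z$ for $\mathbf y=(\mathbf z-h)_+$ and any level $h$. It holds edge by edge.

*(i)* Put $\beta=\sqrt\varsigma/3$ and suppose that $\beta^2>1/M$. Let $S=\{\mathbf g>g_u-\beta\}$ and $T=\{\mathbf g<g_v+\beta\}$. Clipping $(\mathbf g-g_v-\beta)/\beta$ to $[0,1]$ shows that $\mathcal C(S,T)\le1/(4\beta^2)<M$.

Let $\mathbf y=(\mathbf g-g_u+\beta)_+$, which is supported on $S$. If $\lambda(S)>0$, then
$$\mathcal E(\mathbf y)\le\mathbf y^\top\mathbf L\mathbf g\le t^{-1/2}\|\mathbf y\|\le\sqrt{\mathcal E(\mathbf y)/(t\lambda(S))}.$$
Hence $\beta^2=(y_u-y_v)^2\le K\mathcal E(\mathbf y)\le K/(t\lambda(S))$. In all cases, then, $\lambda(S)\le KM/t$. The same holds for $T$, which contradicts the hypothesis.

*(ii)* Let $\mathbf m$ equal a median of $\mathbf g$ on each block, and let $\mathbf z=\mathbf g-\mathbf m$. If $\mathbf y$ vanishes on at least half of each block, then $\frac\gamma2\|\mathbf y\|^2$ is at most the energy of $\mathbf y$ inside the blocks. Applying this to the positive and negative parts of $\mathbf z$ gives $\|\mathbf z\|^2\le1/(2\gamma)$. Since $\gamma\le2d$,
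$$\mathcal E(\mathbf m)^{1/2}\le\tfrac12+\sqrt{2d}\,\|\mathbf z\|\le2\sqrt{d/\gamma}.$$
The medians of adjacent blocks therefore differ by at most $\omega=2\sqrt{d/(\gamma M)}$, and $\|\mathbf L\mathbf m\|_\infty\le d\omega$.

We bound $\mathbf z$ by a level set iteration of De Giorgi–Stampacchia type. For $h\ge0$, let $\mathbf y=(\mathbf z-h)_+$ have $n_h$ nonzero entries. Then
$$\tfrac\gamma2\|\mathbf y\|^2\le\mathbf y^\top\mathbf L\mathbf z\le\|\mathbf y\|\big(t^{-1/2}+d\omega\sqrt{n_h}\big).$$
If $n_h\ge1$, raising $h$ by $\frac4\gamma\big((tn_h)^{-1/2}+d\omega\big)$ therefore divides $n_h$ by at least four. Starting from $h=0$, we reach $n_h=0$ within $1+\log_4n$ rounds. The numbers $n_h^{-1/2}$ from these rounds sum to at most two. The same argument applies to $-\mathbf z$, so
$$\|\mathbf z\|_\infty\le\frac8{\gamma\sqrt t}+\frac{4d\omega}\gamma(1+\log_4n).$$
The claim follows from $\sqrt\varsigma\le\omega+2\|\mathbf z\|_\infty$. ∎

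**Corollary 1.** *Assume H1 for unweighted graphs, with each step removing at most two edges and inserting at most two. Fix the parameters of case (i) or (ii), and let $\ell=\log(8n/\epsilon)$. Consider the event that this case holds in every graph $\mathcal G_{i-1}\cap\mathcal G_i$, for the ends of every edge changed at step $i$. Outside an event of probability at most $\epsilon$, it implies*
$$\max_i\mathbb D_{\mathcal H}(\mathcal G_0,\mathcal G_i)\le CL_{\mathbb H}\big(\sqrt{\rho s_0\ell}+s_0\ell\big).$$

*Proof.* Since $\|\mathbf R_-\mathbf B\|^2\le\|\mathbf R_-\mathbf B\|_F^2\le2s_0$, Theorem 1 applies with $s=2s_0$ and $(k,\eta)=(n,0)$. ∎

Matrix concentration for the Laplacian itself gives relative error $\sqrt{\log n/M}$ when the two *ends* of each random edge are joined by effective conductance $M$ [18]. In an unweighted graph this forces their degrees to be at least $M$. Case (i) gives the filter the same error when only the *communities* around those ends are so joined. This is possible at constant degree.

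## 4. Examples

In Examples 1–3, $\phi$ is fixed, $\rho=O(1)$, and the bounds hold with high probability (take $\epsilon=1/n$).

**Example 1: stability away from the population filter.** Take a fixed ring on $n$ nodes. Give each edge a parallel copy with probability $1/2$, and resample the copies with $r_e=1/2$. Let $t=n^2$.

For $\mathbf g$ as in (12), consider the current across each link of the ring, that is, its multiplicity times the increment of $\mathbf g$. Any two currents differ by at most $\|\mathbf L\mathbf g\|_1\le n^{-1/2}$, and their squares sum to at most $1/2$. Every current is thus at most $2n^{-1/2}$ in modulus. So Theorem 1 applies with $s=4/n$ and gives $\mathbb D_{\mathcal H}=O(\sqrt{\log n/n})$.

However, the total resistance around the ring is $(3/4+o(1))n$. Let $\xi_u$ be the fraction of it accumulated up to node $u$. The test vector $\cos(2\pi\xi_u)$, after centering, gives the classical harmonic mean bound $t\lambda_2(\mathbf L)\le\frac43(2\pi)^2+o(1)$. In contrast, $t\lambda_2(\mathbb E\mathbf L)\to\frac32(2\pi)^2$. By Weyl's inequality, $\|\mathbf R(\mathcal G_0)-(\mathbf I+t\,\mathbb E\mathbf L)^{-1}\|\ge c$.

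**Example 2: degree-preserving swaps with many communities.** Take blocks of size $m\ge n^\alpha$, with $\alpha>0$ fixed. Inside each block, place the $d_0$-regular graph formed by $d_0/2$ independent uniform permutations. Join each block to a bounded number of others, in any pattern, by uniform matchings between fixed sets of $M+2$ nodes.

A step picks a uniform edge and a second uniform edge from the same permutation or matching, and exchanges their heads. This chain is symmetric, and $N=O(n)$ steps give $\rho=O(1)$.

By Friedman's theorem [19, Theorem 1.1], the nontrivial adjacency eigenvalues of a block are at most $2\sqrt{d_0-1}+1$, except with probability $O(m^{-\tau})$, where $\tau=\lceil(\sqrt{d_0-1}+1)/2\rceil-1$. Deleting two edges lowers a Laplacian eigenvalue by at most four. For a large constant $d_0=d_0(\alpha)$, a union bound over blocks and steps verifies case (ii) with $\gamma=1$. Thus
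$$\mathbb D_{\mathcal H}=O\Big(\sqrt{\frac{\log n}t+\frac{\log^3n}M}\Big).$$
The degrees here are constant, and the number of communities may grow polynomially.

**Example 3: small worlds.** Suppose that all states are unweighted and contain a spanning three-dimensional cubic grid. The other edges follow any process allowed in Corollary 1.

The grid satisfies the Sobolev inequality $\min_{a\in\mathbb R}\|\mathbf x-a\|_6^2\le C\mathcal E(\mathbf x)$ [20, Chapter 11], and adding edges preserves it. It bounds all effective resistances by a constant. It also gives $\lambda(S)\ge c|S|^{-2/3}$ for $|S|\le n/2$, and $\mathcal C(S,T)\ge c\min\{|S|,|T|\}^{1/3}$. So case (i) holds with $M=c\min\{t,n\}^{1/3}$, and
$$\mathbb D_{\mathcal H}=O\big(\min\{t,n\}^{-1/6}\sqrt{\log n}\big).$$

**Example 4: sharpness.** Resample the Erdős–Rényi graph $G(n,1/2)$ with $r_e=r\in[n^{-1/2},1/2]$, and take $t=1/n$. Then $s=2/n$ is admissible, and $\rho\le2r$ with high probability. Theorem 1 gives $\mathbb D=O(\sqrt{r\log n/n})$.

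For the lower bound, $\|\mathbf I+t\mathbf L\|\le2$ and the resolvent identity give $\mathbb D\ge\|\mathbf L-\hat{\mathbf L}\|/(4n)$. This norm is at least the largest change in a degree. For nodes in the first half, the degree changes due to edges into the second half are independent and symmetric. By the Berry–Esseen theorem, each exceeds $c\sqrt{rn\log n}$ with probability at least $n^{-1/4}$. Conditioning on the other edges shows that $\mathbb D\ge c\sqrt{r\log n/n}$ with high probability. So the term $\sqrt{\rho s\ell}$ is attained.

The same model shows that two hypotheses are needed. Fix $r=1/2$.

- *Equilibrium.* If the chain starts from the complete graph, the degrees fall by about $n/4$. Then $\mathbb D\ge c$, although $s=2/n$.
- *Low pass filtering.* Take $t=n^{-1/2}$ and the high pass filter $\mathcal H=t\mathbf L$. H1–H3 hold, since $\lambda_2\ge n/4$ throughout with high probability. One edge moves the filter by $2t\to0$, while the full rewiring moves it by at least $c\sqrt{\log n}$.

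**Example 5: detours matter.** Join two cliques of size $m$ by $M$ disjoint paths of $M$ edges each, where $4$ divides $M$. Let $t=m$. A state has at most one missing edge on each path, and its number $J$ of intact paths lies in $[M/4,3M/4]$.

With equal probabilities, a step deletes a uniform edge of an intact path or repairs a uniform broken path. Moves that leave the allowed range are rejected. The chain is reversible when $J$ is uniform and the state is uniform given $J$. Also $q\le2/M^2$, so $N=M^2$ gives $\rho\le2$.

Let $m\to\infty$ with $M$ fixed. Then $\lambda_3$ stays bounded away from zero, and the second eigenvector approaches the normalized difference $\mathbf v$ of the two clique indicators. The conductance between the cliques is $J/M$, so
$$\mathbf R=\frac{\mathbf 1\mathbf 1^\top}n+\frac{\mathbf v\mathbf v^\top}{1+2J/M}+o(1).$$
Now let $M\to\infty$, with $m$ growing fast enough. Each step moves $\mathbf R$ by $o(1)$. But $J$ performs $M^2$ steps of a simple random walk and moves by order $M$. Thus (b) holds and (d) fails, so H2 cannot be dropped from the first part of Theorem 2.

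**Conclusions.** Under reversible rewiring in equilibrium, the sensitivity of single steps controls the stability of a smooth low pass filter under extensive rewiring. Well connected communities make that sensitivity small. For independent edges satisfying the assumptions of Theorem 2, stability under one deletion is both necessary and sufficient. Our results do not cover adversarial rewiring or an arbitrary fixed starting graph. We do not know whether the detour assumption can be removed from the sufficient direction when the edges are independent.

## References

[1] H.-S. Nguyen, Y. He and H.-T. Wai, "On the stability of low pass graph filter with a large number of edge rewires," *ICASSP*, 2022. arXiv:2110.07234.

[2] F. Gama, J. Bruna and A. Ribeiro, "Stability properties of graph neural networks," *IEEE Trans. Signal Process.*, vol. 68, 2020.

[3] R. Levie, E. Isufi and G. Kutyniok, "On the transferability of spectral graph filters," *SampTA*, 2019.

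[4] H. Kenlay, D. Thanou and X. Dong, "Interpretable stability bounds for spectral graph filters," *ICML*, 2021.

[5] Z. Gao, E. Isufi and A. Ribeiro, "Stability of graph convolutional neural networks to stochastic perturbations," arXiv:2106.10526, 2021.

[6] N. Zhang, H. Kenlay, L. Zhang, M. Cucuringu and X. Dong, "On the stability of graph convolutional neural networks: A probabilistic perspective," *NeurIPS*, 2025.

[7] S. Krishnagopal, "Spectral graph sparsification preserves representation geometry in graph neural networks," arXiv:2605.01136, 2026.

[8] N. Keriven, A. Bietti and S. Vaiter, "Convergence and stability of graph convolutional networks on large random graphs," *NeurIPS*, 2020.

[9] R. I. Oliveira, "Concentration of the adjacency matrix and of the Laplacian in random graphs with independent edges," arXiv:0911.0600, 2009.

[10] C. M. Le, E. Levina and R. Vershynin, "Concentration and regularization of random graphs," *Random Structures Algorithms*, vol. 51, 2017.

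[11] A. Gloria and F. Otto, "An optimal variance estimate in stochastic homogenization of discrete elliptic equations," *Ann. Probab.*, vol. 39, 2011.

[12] R. Rossignol, "Noise-stability and central limit theorems for effective resistance of random electric networks," *Ann. Probab.*, vol. 44, 2016.

[13] D. J. Aldous, "Weak concentration for first passage percolation times on graphs and general increasing set-valued processes," arXiv:1604.06418, 2016.

[14] T. J. Lyons and W. Zheng, "A crossing estimate for the canonical process on a Dirichlet space and a tightness result," *Astérisque*, vol. 157–158, 1988.

[15] A. Naor, Y. Peres, O. Schramm and S. Sheffield, "Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces," *Duke Math. J.*, vol. 134, 2006.

[16] R. Ahlswede and A. Winter, "Strong converse for identification via quantum channels," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

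[17] D. Hsu, S. M. Kakade and T. Zhang, "Tail inequalities for sums of random matrices that depend on the intrinsic dimension," *Electron. Commun. Probab.*, vol. 17, 2012.

[18] D. A. Spielman and N. Srivastava, "Graph sparsification by effective resistances," *SIAM J. Comput.*, vol. 40, 2011.

[19] J. Friedman, "A proof of Alon's second eigenvalue conjecture and related problems," *Mem. Amer. Math. Soc.*, vol. 195, 2008.

[20] F. R. K. Chung, *Spectral Graph Theory*, American Mathematical Society, 1997.
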